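\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Zeros and eigenvalue rigidity]{Zeros of skew-orthogonal polynomials and rigidity of eigenvalues for a general weight function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalues of invariant random matrices, and of $\beta$-ensembles, whose weight is only assumed to have infinite support and finite moments of all orders.
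For real symmetric matrices, the expected eigenpolynomial is a combination of skew-orthogonal polynomials, and it determines the expected Euler characteristic of the excursion sets of the quadratic form.
We prove that these polynomials have real simple zeros, and that the zeros of the expected eigenpolynomial locate the whole spectrum.
The main step is a local law.
For every $\beta>0$ and every $z$ in the upper half-plane, the Stieltjes transform of the empirical distribution of $n$ eigenvalues is within $O(1/(n\Im z))$ of its mean, with sub-Gaussian tails and constants independent of the weight.
We deduce that, with high probability and for all $k$, the $k$th eigenvalue is within distance $\delta$ of the interval between the zeros of indices $k\pm O(\log(2nL/\delta))$, where $L$ bounds the size of the spectrum and $0<\delta\le L$.
Both orders are attained by Gaussian matrices.
\end{abstract}

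\maketitle

\section{Introduction}

Let $\beta>0$, and let $\mu$ be a positive measure on $\R$ with infinite support and finite moments of all orders. No other assumption is made on $\mu$ unless stated. We consider random points $\lambda_1<\cdots<\lambda_n$ with joint distribution proportional to
\begin{equation}
\label{pdf}
 \Delta(\lambda)^\beta\prod_{i=1}^n\mu(\dd\lambda_i),\qquad
 \Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i).
\end{equation}
When $\mu(\dd x)=w(x)\dd x$ and $\beta=1$ or $2$, they are the eigenvalues of a real symmetric or Hermitian matrix $A$ with density proportional to $\prod_i w(\lambda_i)$. The expected eigenpolynomial is
\[
 P_n(z)=\E\Bigl[\prod_{i=1}^n(z-\lambda_i)\Bigr],\qquad P_0(z)=1 .
\]

For $\beta=2$, $P_n$ is the orthogonal polynomial of $\mu$. Its zeros are real and interlacing \cite{Sze75}, and they describe the distribution of the eigenvalues for very general weights \cite{Sim09,Har15}. The determinantal structure also gives concentration inequalities without smoothness of the weight \cite{BD14}.

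For $\beta=1$, Kuriki \cite{Kur23} expressed $P_n$ through skew-orthogonal polynomials for an arbitrary $w$, and showed that the expected Euler characteristic (EEC) of the excursion set $M_x=\{hh^\top \mid \Vert h\Vert=1,\ h^\top Ah\ge x\}$ is
\begin{equation}
\label{eec}
 \E[\chi(M_x)]=\frac1{\gamma_{n-1}}\int_x^\infty P_{n-1}(\lambda)w(\lambda)\,\dd\lambda,\qquad \gamma_{n-1}>0 .
\end{equation}
He used (\ref{eec}) to approximate the upper tail of $\lambda_n$. For the classical weights, $P_n$ is a Hermite, Laguerre or Jacobi polynomial. In general, however, the $P_n$ are not orthogonal with respect to any weight \cite[Proposition 4.3]{Kur23}. It is then unclear whether their zeros are real, and what they say about the eigenvalues. (Large-$n$ formulas for polynomial potentials are discussed in \cite{Eyn01}.)

The second question includes the problem of rigidity, namely whether all eigenvalues stay near deterministic positions. For general $\beta$ and $w=e^{-nV}$, rigidity and local laws were established in \cite{BEY14,Li16,Pei24}, and the local law with the optimal error $1/(n\Im z)$ in \cite{BMP22}. These works assume that $V$ is smooth or analytic and that its equilibrium measure is regular. To our knowledge, no such law was available for general $\beta$ without assumptions of this kind.

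The purpose of this paper is to answer both questions for every weight as above. The results are as follows.
\begin{enumerate}
\item[(i)] The zeros of $P_n$ are real and interlace weakly with those of $P_{n+1}$. For $\beta=1$ and $\mu=w\,\dd x$, the interlacing is strict, and all skew-orthogonal polynomials have real simple zeros (Section \ref{sec:zeros}).
\item[(ii)] The optimal local law holds around the mean, in the whole upper half-plane and with absolute constants (Theorem \ref{thm:local}).
\item[(iii)] With high probability, every eigenvalue is within $O(\log(2nL/\delta))$ indices and distance $\delta$ of the corresponding zero of $P_n$. Here $L$ is the size of the spectrum defined in (\ref{L}), and $0<\delta\le L$ (Theorem \ref{thm:rigid}).
\end{enumerate}
The constants do not involve $\mu$. Hence, $\mu$ may depend on $n$, may be singular, and may have any number of gaps or critical points. Unlike the papers above, we do not identify the center with an equilibrium measure. The zeros of $P_n$ take its place.

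Two tools are borrowed. The first is the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL19}, which we apply to eigenvalue counting functions. The second is an argument of \cite[Section 2]{Ind27}, where the number of points of (\ref{pdf}) in an interval is shown to have a real-rooted generating polynomial. Lemma \ref{lem:phase} below is a version of that argument, and the first assertion of (i) is a quick consequence of it.

Sections \ref{sec:zeros}, \ref{sec:local} and \ref{sec:rigid} state (i), (ii) and (iii), respectively. The last of them also returns to the EEC. The longer proofs are collected in Section \ref{sec:proofs}. We write $\C_+$ for the open upper half-plane and $T_f=\sum_i f(\lambda_i)$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Zeros of the expected eigenpolynomial}
\label{sec:zeros}

\subsection{General $\beta$}

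\begin{theorem}
\label{thm:real}
For every $\beta>0$ and $n\ge1$, the zeros $z_1\le\cdots\le z_n$ of $P_n$ are real, and they interlace weakly with the zeros of $P_{n+1}$.
\end{theorem}

The proof is given in Section \ref{subsec:phase}.

\subsection{Real symmetric case}

For $\beta=1$, there is a substitute for the Christoffel--Darboux formula. It uses the superposition of two ensembles, studied in \cite{Gun62,FR01}.

\begin{theorem}
\label{thm:cd}
Let $\beta=1$ and $\mu=w\,\dd x$. Merge two independent samples from (\ref{pdf}), of sizes $n+1$ and $n$, into $u_1<\cdots<u_{2n+1}$, and let $e(z)=\prod_{j=1}^n(z-u_{2j})$. Then,
\begin{equation}
\label{cd}
 P_{n+1}(z)P_n(\zeta)-P_n(z)P_{n+1}(\zeta)=(z-\zeta)\,\E[e(z)e(\zeta)].
\end{equation}
The zeros of $P_n$ and $P_{n+1}$ are simple and interlace strictly.
\end{theorem}

The proof is given in Section \ref{subsec:cd}. Recall that monic polynomials $\varphi_i$ of degree $i$ are skew-orthogonal if
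$\iint\operatorname{sgn}(y-x)\varphi_i(x)\varphi_j(y)w(x)w(y)\,\dd x\,\dd y$
vanishes unless $\{i,j\}=\{2k,2k+1\}$ for some $k$. They are unique up to adding a multiple of $\varphi_{2k}$ to $\varphi_{2k+1}$.

\begin{corollary}
For any choice of the skew-orthogonal polynomials of $w$, the zeros of $\varphi_{2k}$ and $\varphi_{2k+1}$ are real and simple, and interlace strictly.
\end{corollary}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, \cite[Lemma 3.6]{Kur23} gives $\varphi_{2k}=P_{2k}$ and $\varphi_{2k+1}=P_{2k+1}-cP_{2k-1}+c'P_{2k}$, where $c>0$ and $c'\in\R$ depends on the choice. By Theorem \ref{thm:cd}, both $P_{2k+1}/P_{2k}$ and $-P_{2k-1}/P_{2k}$ have a negative residue at each of the $2k$ zeros of $P_{2k}$. So does $\varphi_{2k+1}/\varphi_{2k}$, which behaves as $z$ at infinity. It therefore has a zero in each of the $2k+1$ intervals determined by its poles.
\end{proof}

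\section{Local law for a general weight}
\label{sec:local}

Let $S(z)=\sum_i(z-\lambda_i)^{-1}$, which is $n$ times the Stieltjes transform of the empirical distribution.

\begin{theorem}
\label{thm:local}
Let $\beta>0$, $n\ge1$ and $t\ge0$.

{\rm (i)} If $f$ is Lipschitz and vanishes outside a bounded interval $I$, then with $a=|I|\Lip(f)$,
\[
 \Pr\bigl(|T_f-\E[T_f]|>a(1+6t)\bigr)\le 2e^{-\beta t^2}.
\]

{\rm (ii)} For every $z\in\C_+$,
\[
 \Pr\biggl(|S(z)-\E[S(z)]|>\frac{C(1+t)}{\Im z}\biggr)\le 4e^{-\beta t^2}.
\]
\end{theorem}

Thus, a Lipschitz count of the eigenvalues in a window fluctuates by $O(1)$, however many eigenvalues the window contains. This is the true order for the Gaussian ensembles, where such counts satisfy a central limit theorem without normalization (see \cite{BMP22,Pei24}). Theorem \ref{thm:local} follows from a bound that treats many scales at once.

\begin{proposition}
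\label{prop:multi}
Fix $x_0\in\R$ and $\eta>0$, and let $I_j=[x_0-4^j\eta,\,x_0+4^j\eta]$. Suppose that $f=\sum_{j=0}^J f_j$, where $f_j$ is Lipschitz and vanishes outside $I_j$. With $a_j=|I_j|\Lip(f_j)$,
\[
 \log\E\bigl[e^{T_f-\E[T_f]}\bigr]\le\sum_{j=0}^J\Bigl(a_j+\frac{9a_j^2}{\beta}\Bigr).
\]
\end{proposition}

The idea is to merge two configurations and deal out their points alternately. This leaves the product of the weights unchanged, whatever $\mu$ is, and it increases the product of the two factors $\Delta$ by a computable amount. The details are in Section \ref{subsec:local}.

\section{Eigenvalues in terms of the zeros}
\label{sec:rigid}

\subsection{Rigidity}

Let $L>0$ be any number such that
\begin{equation}
\label{L}
 \E\Bigl[\prod_{i=1}^n\max\bigl(1,|\lambda_i|/L\bigr)^2\Bigr]\le2 .
\end{equation}
Every sufficiently large $L$ has this property, and (\ref{L}) is automatic if $\mu$ is supported in $[-L,L]$. We put $z_k=-\infty$ for $k<1$ and $z_k=+\infty$ for $k>n$.

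\begin{theorem}
\label{thm:rigid}
Let $\beta>0$ and $n\ge1$, and assume (\ref{L}).

{\rm (i)} For $z=x_0+\ii\eta$ with $|x_0|\le L$ and $0<\eta\le L$,
\[
 \biggl|\E[S(z)]-\frac{P_n'(z)}{P_n(z)}\biggr|\le\frac{C(1+\beta^{-1})}{\eta}\log\frac{2L}{\eta}.
\]

{\rm (ii)} Let $0<\delta\le L$ and $t\ge0$, and let $D$ be an integer with
\[
 D\ge C\Bigl\{(1+\beta^{-1})\log\frac{2nL}{\delta}+t\Bigr\}.
\]
Then, with probability at least $1-e^{-t}$,
\begin{equation}
\label{rigid}
 z_{k-D}-\delta\le\lambda_k\le z_{k+D}+\delta\quad\mbox{for all }1\le k\le n .
\end{equation}
\end{theorem}

The proof is given in Section \ref{subsec:rigid}. Taking $\delta=Ln^{-K}$ and $t=K\log n$ for a fixed $K$ gives $D=O(\log n)$.

\begin{remark}
{\rm (i)} The order $\log n$ cannot be lowered. It is the order of the largest deviation of the eigenvalue counting function of the GUE \cite{CFLW21}. We do not know whether the logarithm in Theorem \ref{thm:rigid} (i) is needed.

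{\rm (ii)} The displacement $\delta$ cannot be omitted. Give mass $\varepsilon^{\beta j(j/2-n)}$ to each of the points $\pm\varepsilon^j$, $1\le j\le n$. A configuration with moduli $\varepsilon^{j_1}\ge\cdots\ge\varepsilon^{j_n}$ has weight of order $\varepsilon^{\beta\sum_i(j_i^2/2-ij_i)}$. As $\varepsilon\to0$, we therefore have $j_i=i$ with probability tending to one, and the $n$ signs become independent and uniform. The number of positive points then fluctuates by order $\sqrt n$. The same holds after a slight smoothing of this measure.
\end{remark}

\subsection{Expected Euler characteristic}

For $\lambda_{k-1}<x\le\lambda_k$, the excursion set $M_x$ of a real symmetric matrix is homotopy equivalent to $\mathbb{RP}^{n-k}$. Hence, $\lambda_k$ is the level at which mod $2$ homology of degree $n-k$ appears. Bobrowski and Skraba \cite{BS20} observed numerically that such levels can be read from the EEC curve in percolation models. For quadratic forms we have the following statement.

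\begin{corollary}
Let $\beta=1$, $n\ge2$ and $\mu=w\,\dd x$, where $w$ is positive on an open interval and zero outside it. On this interval, the curve $x\mapsto\E[\chi(M_x)]$ is piecewise strictly monotone, with exactly $n-1$ turning points $y_1<\cdots<y_{n-1}$. Under the assumptions of Theorem \ref{thm:rigid} (ii), with probability at least $1-e^{-t}$,
\[
 y_{k-D-1}-\delta\le\lambda_k\le y_{k+D}+\delta\quad\mbox{for all }k,
\]
where $y_j=-\infty$ for $j<1$ and $y_j=+\infty$ for $j\ge n$.
\end{corollary}

\begin{proof}
By (\ref{eec}), the turning points are the sign changes of $P_{n-1}$. By Theorem \ref{thm:cd}, there are $n-1$ of them and $y_{k-1}<z_k<y_k$. They lie in the interval, because $\prod_i(x-\lambda_i)$ has a fixed strict sign for $x$ outside it. Now apply (\ref{rigid}).
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Reduction to finite support}
\label{subsec:finite}

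Let $\mu_q$ be the image of $\mu$ under the map that truncates $x$ at $\pm q$ and rounds it toward zero to a multiple of $1/q$. This map does not increase $|x|$ and tends to the identity. By dominated convergence, the expectation under (\ref{pdf}) of any symmetric continuous function of polynomial growth is the limit of its expectations for $\mu_q$. In particular, $P_n$ and its zeros converge.

It is thus enough to prove Theorem \ref{thm:real}, Proposition \ref{prop:multi} and Lemma \ref{lem:strip} below when $\mu$ has finitely many atoms $s_1<\cdots<s_m$ with $m>n$. We denote their masses by $\mu(s_j)$.

\subsection{Proofs of Proposition \ref{prop:multi} and Theorem \ref{thm:local}}
\label{subsec:local}

\begin{proposition}[\cite{KL19,HKS21}]
\label{prop:pl}
Let $F,G,H,K:\Z^m\to[0,\infty)$ have finite supports. If
\[
 F(p)\,G(q)\le H\Bigl(\Bigl\lfloor\frac{p+q}2\Bigr\rfloor\Bigr)K\Bigl(\Bigl\lceil\frac{p+q}2\Bigr\rceil\Bigr)\quad\mbox{for all }p,q\in\Z^m,
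\]
with coordinatewise rounding, then $(\sum F)(\sum G)\le(\sum H)(\sum K)$.
\end{proposition}

The case $m=1$ is in \cite{KL19}, and the general case follows by summing out one coordinate at a time. Our use of it follows Maurey's derivation of concentration from the continuous inequality \cite{Mau91}.

Let $X$ and $Y$ be $n$-point subsets of $\R$. List their $2n$ points in nondecreasing order, with repetitions, and let $V$ and $W$ consist of the points in odd and even positions. A point occurs at most twice, so $V$ and $W$ are $n$-point sets. For $x<y$, put
\[
 k(x,y)=\#\{X\cap(x,y)\}-\#\{Y\cap(x,y)\}.
\]
The inequality $\Delta(X)\Delta(Y)\le\Delta(V)\Delta(W)$ is a case of a known inequality for totally positive minors (see \cite{FP16}). We need the exact gain.

\begin{lemma}
\label{lem:sort}
$\Delta(V)\Delta(W)=e^{\Gamma}\Delta(X)\Delta(Y)$, where
\[
 \Gamma=\iint_{x<y}\Bigl\lfloor\frac{k(x,y)^2}{4}\Bigr\rfloor\frac{\dd x\,\dd y}{(y-x)^2}.
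\]
\end{lemma}

\begin{proof}
For $a<b$, as $R\to\infty$,
\[
 \int_{-R}^a\int_b^R\frac{\dd y\,\dd x}{(y-x)^2}=-\log(b-a)+\log\frac R2+o(1).
\]
Summing over the pairs $a<b$ in $X$ gives
\[
 \iint_{-R<x<y<R}\binom{\#\{X\cap(x,y)\}}{2}\frac{\dd x\,\dd y}{(y-x)^2}
 =-\log\Delta(X)+\binom n2\log\frac R2+o(1).
\]
If $X$ and $Y$ have $p$ and $q$ points in $(x,y)$, then $V$ and $W$ have $\lfloor(p+q)/2\rfloor$ and $\lceil(p+q)/2\rceil$ points there, in some order. Moreover,
\[
 \binom p2+\binom q2-\binom{\lfloor(p+q)/2\rfloor}{2}-\binom{\lceil(p+q)/2\rceil}{2}
 =\Bigl\lfloor\frac{(p-q)^2}4\Bigr\rfloor .
\]
Add the formulas for $X$ and $Y$, subtract those for $V$ and $W$, and let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
Let $B=\sum_j(a_j+9a_j^2/\beta)$. We first show that for all $X,Y$,
\begin{equation}
\label{det}
 T_f(X)-T_f(Y)\le\beta\Gamma+B .
\end{equation}
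Let $\ell_j=|I_j|$ and $R_j=(I_j-2\ell_j)\times I_j$. On $R_j$ we have $\ell_j\le y-x\le3\ell_j$. Since $\ell_{j+1}=4\ell_j$, the squares $R_j$ are disjoint. Using $\lfloor k^2/4\rfloor\ge(|k|-1)_+^2/4$, we obtain
\[
 \Gamma\ge\sum_j\frac1{\ell_j^2}\iint_{R_j}\frac{(|k(x,y)|-1)_+^2}{36}\,\dd x\,\dd y .
\]
For $x$ to the left of $I_j$, we have $T_{f_j}(X)-T_{f_j}(Y)=-\int_{I_j}f_j'(y)k(x,y)\,\dd y$, because $\int f_j'=0$. Averaging over $x\in I_j-2\ell_j$ gives
\[
 T_{f_j}(X)-T_{f_j}(Y)\le\frac1{\ell_j^2}\iint_{R_j}a_j|k(x,y)|\,\dd x\,\dd y .
\]
As $R_j$ has area $\ell_j^2$ and $a|k|-\beta(|k|-1)_+^2/36\le a+9a^2/\beta$, (\ref{det}) follows.

Let $\omega(X)=\Delta(X)^\beta\prod_{x\in X}\mu(x)$ for an $n$-point subset $X$ of $\{s_1,\ldots,s_m\}$. The pair $V,W$ contains each point as often as the pair $X,Y$ does. Hence, Lemma \ref{lem:sort} and (\ref{det}) give
\[
 \omega(X)e^{T_f(X)}\cdot\omega(Y)e^{-T_f(Y)}\le e^B\omega(W)\,\omega(V).
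\]
Identify $X$ with the vector $p=(\#\{x\in X\mid x\le s_j\})_{j\le m}\in\Z^m$, and extend all functions by zero to the other vectors. If $X$ and $Y$ correspond to $p$ and $q$, then $W$ and $V$ correspond to $\lfloor(p+q)/2\rfloor$ and $\lceil(p+q)/2\rceil$. Proposition \ref{prop:pl} yields $\E[e^{T_f}]\,\E[e^{-T_f}]\le e^B$. Finally, $\E[e^{-T_f}]\ge e^{-\E[T_f]}$ by Jensen's inequality.
\end{proof}

To apply the proposition to a $C^1$ function $f$, let $g_j$ be the continuous function that equals $f$ outside $I_j$ and is affine on $I_j$. Put $f_0=f-g_0$ and $f_j=g_{j-1}-g_j$. Then, $f_j$ vanishes outside $I_j$, and
\begin{equation}
\label{decomp}
 f=\sum_{j=0}^Jf_j+g_J,\qquad
 a_j\le|I_j|\sup_{I_j\setminus I_{j-1}}|f'|+4b_{j-1}+b_j,
\end{equation}
where $b_j=|f(x_0+4^j\eta)-f(x_0-4^j\eta)|$, $b_{-1}=0$ and $I_{-1}=\emptyset$.

\begin{proof}[Proof of Theorem \ref{thm:local}]
For (i), apply Proposition \ref{prop:multi} with $J=0$ to $\pm\tau f$, $\tau\ge0$. Markov's inequality bounds each of the two tails by $\exp(-6at\tau+9a^2\tau^2/\beta)$. Take $\tau=\beta t/(3a)$.

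For (ii), let $z=x_0+\ii\eta$, and let $f(x)$ be the real or imaginary part of $\eta/(z-x)$. Since $|f|\le\eta/|z-x|$ and $|f'|\le\eta/|z-x|^2$, (\ref{decomp}) gives $a_j\le C4^{-j}$, and $g_J\to0$ uniformly. Hence,
\[
 \log\E\bigl[e^{\tau(T_f-\E[T_f])}\bigr]\le C|\tau|+C\tau^2/\beta\quad\mbox{for all }\tau\in\R,
\]
and we conclude as in (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:real}}
\label{subsec:phase}

Place complex masses $c_j=r_je^{\ii\theta_j}$, $r_j>0$, at $s_1<\cdots<s_m$. We call them admissible if
\[
 \theta_1\le\cdots\le\theta_m<\theta_1+\pi .
\]
The admissible parameters $(r,\theta)$ form a convex set. Define
\[
 Z_n=\sum_{|X|=n}\Delta(X)^\beta\prod_{s_j\in X}c_j,\qquad Z_0=1,
\]
where $X$ runs over subsets of $\{s_1,\ldots,s_m\}$. A superscript $(p)$ indicates that each $c_j$ is multiplied by $|p-s_j|^\beta$. For $p=\infty$, the masses are left unchanged.

\begin{lemma}[cf.\ {\cite[Section 2]{Ind27}}]
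\label{lem:phase}
Let the masses be admissible and $0\le n\le m$.

{\rm (a)} $Z_n\ne0$. Hence, $Z_n$ has a continuous argument $\alpha_n(r,\theta)$, normalized by $\alpha_n=n\theta_1$ when all phases are equal.

{\rm (b)} If $r_j$ is replaced by $r_je^{ug_j}$ with $g_1\le\cdots\le g_m$, then $\alpha_n$ is nondecreasing in $u$.

{\rm (c)} For $n\ge1$ and $p\notin[s_1,s_m]$, including $p=\infty$, we have $\theta_1\le\alpha_n-\alpha^{(p)}_{n-1}\le\theta_m$.
\end{lemma}

\begin{proof}
We use induction on $m$, for all positions of the atoms at once. The cases $m=1$ and $n=0$ are clear.

(a) Let a tilde indicate that the atom $s_m$ is deleted. Then,
\[
 Z_n/\widetilde Z^{(s_m)}_{n-1}=\widetilde Z_n/\widetilde Z^{(s_m)}_{n-1}+c_m .
\]
By (c) for $m-1$ atoms, the first term on the right lies in the sector $\theta_1\le\arg\le\theta_m$ (it is zero if $n=m$). The sector has opening less than $\pi$, so the sum is nonzero and lies in it. This proves (a).

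Note that $\widetilde Z^{(s_m)}_{n-1}=Z^{(s_m)}_{n-1}$. By continuity from the case of equal phases, we have also proved the inequality in (c) at $p=s_m$. Deleting $s_1$ instead proves it at $p=s_1$.

(b) The derivative of $\alpha_n$ is linear in $g$ and vanishes for constant $g$. It is therefore enough to treat the indicator of $\{j>k\}$, where $1\le k<m$. By continuity, we may assume $\theta_k<\theta_{k+1}$. Let $G(t)$ be the polynomial obtained from $Z_n$ by multiplying $c_j$ by $t$ for $j>k$. We claim that its nonzero roots lie in $\C_+$.

By (a), $G(t)\ne0$ for $t>0$. For $t<0$, choose $p\in(s_k,s_{k+1})$ and move each atom to $s_j'=-1/(s_j-p)$. Since $|s_i-s_j|=|s_i'-s_j'||s_i-p||s_j-p|$, the value $G(t)$ is again a sum of the form $Z_n$, with the masses multiplied by $|s_j-p|^{\beta(n-1)}$. In the new order, the phases are
\[
 \theta_{k+1}-\pi,\ldots,\theta_m-\pi,\ \theta_1,\ldots,\theta_k,
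\]
which are admissible. Thus, $G(t)\ne0$ for all real $t\ne0$.

The lowest and highest coefficients of $G$ come from the sets $X$ with as many points as possible on one side of $p$. Each is a nonzero multiple of a sum $Z_{n'}$ on fewer atoms, and does not vanish. Consequently, the number of nonzero roots in $\C_+$ is constant on the convex set of admissible parameters with $\theta_k<\theta_{k+1}$.

Take $\theta_j=0$ for $j\le k$ and $\theta_j=\pi/2$ for $j>k$. Then, $G(t)=G_0(\ii t)$ with $G_0$ real. By (a) and conjugation, $G_0(\tau)\ne0$ for $|\arg\tau|<\pi$. The nonzero roots of $G_0$ are thus negative, and those of $G$ lie in $\C_+$. This proves the claim. For $t>0$, it follows that $\Im(G'(t)/G(t))\ge0$, which is (b).

(c) Move $p$ from $s_m$ to $+\infty$, and then from $-\infty$ to $s_1$. A common positive factor in the masses does not affect the argument, so $\alpha^{(p)}_{n-1}$ is continuous through $\infty$. The logarithmic derivatives $\beta/(p-s_j)$ of the masses increase with $j$. By (b), $\alpha^{(p)}_{n-1}$ is nondecreasing along the path. The inequality holds at both ends of the path, and hence all along it.
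\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
For $z\in\C_+$, the function
\[
 \theta_z(x)=\arg(z-x)\in(0,\pi)
\]
is increasing in $x$. The masses $c_j=\mu(s_j)(z-s_j)$ are therefore admissible, and $Z_n$ is a positive multiple of $P_n(z)$. By (a), $P_n$ has no zeros in $\C_+$, so its zeros are real. By (c) with $p=\infty$, $P_{n+1}/P_n$ maps $\C_+$ into $\C_+$. For real monic polynomials, this implies weak interlacing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cd}}
\label{subsec:cd}

Write $p_X(z)=\prod_{x\in X}(z-x)$. Given $u_1<\cdots<u_{2n+1}$, the splitting into the two samples $X$ and $Y$, of sizes $n+1$ and $n$, has probability proportional to $\Delta(X)\Delta(Y)$. Let
\[
 F(z,\zeta)=\sum_{X,Y}\Delta(X)\Delta(Y)\,p_X(z)\,p_Y(\zeta),
\]
summed over the splittings. Consider the determinant of order $2n+3$ with rows
\[
 (1,x,\ldots,x^{n+1},\ \epsilon,\epsilon x,\ldots,\epsilon x^n),
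\]
where $(x,\epsilon)$ runs through $(u_i,(-1)^i)$, $1\le i\le 2n+1$, followed by $(z,s)$ and $(\zeta,t)$. It has the form $Q(s,t)=Q_{00}+sQ_{10}+tQ_{01}+stQ_{11}$.

In the Laplace expansion along the last $n+1$ columns, the factors $(-1)^i$ cancel the varying part of the Laplace sign. Hence, $Q_{01}=cF(z,\zeta)$, where $c=\pm1$ depends only on $n$. Exchanging the last two rows gives $Q_{10}=-cF(\zeta,z)$. Therefore,
\[
 Q(1,1)-Q(-1,-1)=2c\,\{F(z,\zeta)-F(\zeta,z)\}.
\]

In $Q(-1,-1)$, the $n+3$ rows with $\epsilon=-1$ have rank at most $n+2$, so $Q(-1,-1)=0$. In $Q(1,1)$, subtract the column $x^j$ from the column $\epsilon x^j$ for $j\le n$. After a permutation of rows, the matrix is block triangular. Its diagonal blocks are Vandermonde matrices, up to a constant, in $u_2,u_4,\ldots,u_{2n},z,\zeta$ and in $u_1,u_3,\ldots,u_{2n+1}$.

Thus, $F(z,\zeta)-F(\zeta,z)$ is a multiple of $(z-\zeta)e(z)e(\zeta)$. Comparing the coefficients of $z^{n+1}\zeta^n$, the multiple is $\sum\Delta(X)\Delta(Y)$. This means that the conditional expectation of $p_X(z)p_Y(\zeta)-p_X(\zeta)p_Y(z)$ is $(z-\zeta)e(z)e(\zeta)$, and (\ref{cd}) follows by independence.

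Letting $\zeta\to z=x\in\R$ gives $P_{n+1}'(x)P_n(x)-P_n'(x)P_{n+1}(x)=\E[e(x)^2]>0$, since $\mu$ has no atoms. This excludes multiple and common zeros, and Theorem \ref{thm:real} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}
\label{subsec:rigid}

For $z=x_0+\ii\eta\in\C_+$, let $\rho_z(x)=\log|z-x|$ and
\[
 \Theta(z)=\sum_{j=1}^n\theta_z(z_j),\qquad
 \Phi(v)=\log\E\bigl[\exp(T_{\rho_z}+vT_{\theta_z})\bigr].
\]
Formally, $\Phi(\ii)=\log P_n(z)$. This expectation involves heavy cancellation. The next lemma controls its argument through real values of $v$ alone.

\begin{lemma}
\label{lem:strip}
$|\Theta(z)-\Phi'(0)|\le2\{\Phi'(1)-\Phi'(-1)\}$.
\end{lemma}

\begin{proof}
Let $\mu$ have finite support. For $0\le\Im v\le1$, the masses $\mu(s_j)|z-s_j|e^{v\theta_z(s_j)}$ are admissible. By Lemma \ref{lem:phase} (a), $\Phi$ continues analytically to this strip, with $\Im\Phi=\alpha_n$. By (c) with $p=\infty$, we have $n\theta_1\le\alpha_n\le n\theta_m$, so $\Im\Phi$ is bounded. It vanishes on $\R$.

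By (b), $H(u)=\Im\Phi(u+\ii)$ is nondecreasing. Moreover, $H(0)=\Theta(z)$. Indeed, both sides are continuous arguments of $P_n(z)$ on $\C_+$, and both tend to $n\pi/2$ as $z\to\ii\infty$.

The Poisson formula for the strip reads
\[
 \Im\Phi(t+\ii y)=\int_\R\frac{\sin\pi y}{2\{\cosh\pi(t-u)+\cos\pi y\}}H(u)\,\dd u .
\]
Differentiating at $y=0$ gives $\Phi'(t)=\E[H(t+\xi)]$, where $\xi$ is symmetric with $\Pr(\xi>u)=1/(1+e^{\pi u})$. Writing $H$ as an integral of unit steps, we obtain
\begin{align*}
 |H(0)-\Phi'(0)|&\le\int_\R\Pr(\xi>|u|)\,\dd H(u),\\
 \Phi'(1)-\Phi'(-1)&=\int_\R\Pr(|u|-1<\xi<|u|+1)\,\dd H(u).
\end{align*}
Since $\Pr(\xi>|u|+1)\le\frac12\Pr(\xi>|u|)$, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:log}
Assume (\ref{L}), $|x_0|\le4L$ and $0<\eta\le2L$. For $f=s\rho_z+\tau\theta_z$ with $0\le s\le1$ and $|\tau|\le2$,
\[
 0\le\log\E\bigl[e^{T_f-\E[T_f]}\bigr]\le\Lambda,\qquad
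 \Lambda=C(1+\beta^{-1})\log\frac{4L}{\eta}.
\]
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality. Let $J$ be the least integer with $R=4^J\eta\ge2e^{2\pi}L$, so that $J+2\le C\log(4L/\eta)$. We have $|f'|\le3/|z-x|$. Also, $b_j\le2\pi$, because $\rho_z$ is symmetric about $x_0$. Hence, $a_j\le C$ in (\ref{decomp}).

On $I_J$, the function $g_J-g_J(x_0)$ is affine and bounded by $\pi$. Let $f_{J+1}$ be the continuous function that equals it on $I_J$, vanishes outside $I_{J+1}$, and is affine on the two remaining intervals. Then, $a_{J+1}\le8\pi$, and
\[
 f=g_J(x_0)+\bar f+r,\qquad\bar f=\sum_{j=0}^{J+1}f_j,
\]
where $r$ vanishes on $I_J$. Outside $I_J$, we have $|x-x_0|\le2|x|$ and
\[
 |r(x)|\le\log\frac{|x-x_0|}{R}+2\pi\le\log\frac{|x|}{L}.
\]
By (\ref{L}), $\E[e^{2|T_r|}]\le2$. The Cauchy--Schwarz inequality now gives
\[
 \log\E\bigl[e^{T_f-\E[T_f]}\bigr]\le\tfrac12\log\E\bigl[e^{2(T_{\bar f}-\E[T_{\bar f}])}\bigr]+\log2,
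\]
and we apply Proposition \ref{prop:multi} to $2\bar f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $z$ be as in Lemma \ref{lem:log}. The convex function $\Phi(t)-\E[T_{\rho_z}]-t\E[T_{\theta_z}]$ takes values in $[0,\Lambda]$ on $[-2,2]$. Its derivative is therefore at most $\Lambda$ in absolute value on $[-1,1]$. By Lemma \ref{lem:strip},
\begin{equation}
\label{mean}
 |\Theta(z)-\E[T_{\theta_z}]|\le5\Lambda .
\end{equation}

(i) The difference in (\ref{mean}) is the imaginary part of $\log P_n(z)-\E[\sum_i\log(z-\lambda_i)]$, which is analytic in $\C_+$. The gradient estimate for harmonic functions on the disc of radius $\eta/2$ about $z$ gives the assertion.

(ii) Let $N(x)=\#\{i\mid\lambda_i\ge x\}$ and $N_P(x)=\#\{j\mid z_j\ge x\}$, and take $\eta=\delta/n$. We have $\theta_z(x)/\pi\ge1-1/n$ for $x\ge x_0+\delta/2$, and $\theta_z(x)/\pi\le1/n$ for $x\le x_0-\delta/2$. Hence,
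\begin{equation}
\label{sandwich}
 N(x_0+\delta/2)-1\le T_{\theta_z}/\pi\le N(x_0-\delta/2)+1,
\end{equation}
and the same holds with $N_P$ and $\Theta(z)$.

Let $x_0$ run over $\delta\Z\cap[-4L,4L]$, which has at most $9L/\delta$ points. By Lemma \ref{lem:log} with $s=0$ and $\tau=\pm1$, Markov's inequality and (\ref{mean}), with probability at least $1-e^{-t}/2$,
\[
 |T_{\theta_z}-\Theta(z)|\le6\Lambda+t+\log(36L/\delta)=:D_0
\]
at all these points. For $|x|\le3L$, use (\ref{sandwich}) at the grid point nearest to $x$ to obtain
\begin{equation}
\label{levy}
 N(x+\delta)\le N_P(x-\delta)+D_1,\qquad N_P(x+\delta)\le N(x-\delta)+D_1,
\end{equation}
where $D_1=D_0+2$.

Let $\nu=\#\{i\mid|\lambda_i|\ge2L\}$. By (\ref{L}), $\E[4^\nu]\le2$, so $\nu\le t+1$ with probability at least $1-e^{-t}/2$. For $x>3L$, monotonicity and (\ref{levy}) at $3L$ show that $N(x+\delta)$ and $N_P(x+\delta)$ are at most $\nu+D_1$. For $x<-3L$, likewise, $N(x-\delta)$ and $N_P(x-\delta)$ are at least $n-\nu-D_1$.

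Thus, with probability at least $1-e^{-t}$, (\ref{levy}) holds for all $x\in\R$, with $D_1$ replaced by any integer $D\ge D_1+t+1$. Putting $x+\delta=\lambda_k$ in its first inequality gives $\lambda_k\le z_{k+D}+2\delta$. Putting $x+\delta=z_{k-D}$ in the second gives $\lambda_k\ge z_{k-D}-2\delta$. Replacing $\delta$ by $\delta/2$ proves (\ref{rigid}).
\end{proof}

\end{document}
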